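\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\Hren}{\hat H_{n,{\rm renewal}}}

\title{Estimating the Entropy of Binary Renewal Processes:\\ The Smallest Possible Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Kontoyiannis and Bienenstock introduced the renewal entropy estimator for binary spike trains, and found in simulations that bias is the main source of error in entropy estimation. We determine how far the bias can be reduced, in the worst case over all stationary binary renewal processes observed for $n$ time steps.

{\em Lower bound.} Every estimator with values in $[0,1]$ has worst-case bias at least $(\kappa-o(1))/\sqrt{n\log n}$. The constant $\kappa>0$ is defined by a problem of best approximation by entire functions.

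{\em Methodology.} A corrected version of the renewal entropy estimator attains this bound, including the constant. On a class of sparse spike trains, the same expression is the minimax mean absolute error among all estimators.

{\em Comparison.} The worst-case bias of the original renewal entropy estimator is $(\kappa_0+o(1))/\sqrt n$, for a constant $\kappa_0$ that we also identify. It can therefore be improved by a factor of order $\sqrt{\log n}$, and within the range $[0,1]$ by no more.
\end{abstract}

\noindent{\bf Keywords.} Entropy estimation, renewal processes, minimax bias, sharp constants, spike trains

\section{Introduction}

The limits of entropy estimation are well understood for independent data. The plug-in estimator has a negative bias \cite{AK,Pan}. On large alphabets this bias can be reduced by a logarithmic factor, and the resulting error is optimal up to a constant \cite{VV,JVHW,WY}. Similar results hold for reversible Markov chains with many states, under mixing conditions \cite{HJL}. Less is known for processes with unbounded memory.

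Renewal processes are a standard model of this kind in neuroscience; see, e.g., \cite{GKB2}. For them, Gao, Kontoyiannis and Bienenstock \cite{GKB} proposed the {\em renewal entropy estimator}: the empirical firing rate times the entropy of the empirical distribution of the interspike intervals (ISIs). In their experiments on renewal data, this estimator and Context-Tree Weighting (CTW) were by far the most accurate methods. But on their sparsest example, with $n=10^6$, the two still had biases of $-5.3\%$ and $+3.6\%$, respectively. We ask how much bias is unavoidable.

The closest earlier results come from data compression. An estimator of the form $-\frac1n\log Q_n(X_1^n)$, with $Q_n$ a probability distribution, has bias at least the per-symbol redundancy of $Q_n$. Csisz\'ar and Shields \cite{CS} showed that the minimax per-symbol redundancy of renewal processes is of order $1/\sqrt n$, and Garivier \cite{Gar} showed that CTW achieves order $(\log n)/\sqrt n$. The optimal prediction risk is also of order $1/\sqrt n$ \cite{HJW}. The guarantees for the Bayesian estimator of \cite{PK} assume bounded memory. To our knowledge, the optimal bias for renewal processes was not known even in order of magnitude, and the results for independent data cited above leave the constant open.

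Section~\ref{s:est} gives an expansion of the error of a family of estimators, uniformly over all renewal processes, and applies it to the estimator of \cite{GKB}. Section~\ref{s:main} contains the main result, Theorem~\ref{t:main}. The conclusions are:
\begin{itemize}
\item The renewal entropy estimator has worst-case bias asymptotic to $\kappa_0/\sqrt n$.
\item Among estimators with values in $[0,1]$, the smallest worst-case bias is asymptotic to $\kappa/\sqrt{n\log n}$. Hence the renewal entropy estimator, CTW, and every other code-length estimator have a suboptimal rate.
\item On the sparse class $\cS_n$ defined below, $\kappa/\sqrt{n\log n}$ is also the asymptotic minimax mean absolute error, with no restriction on the estimator.
\end{itemize}

Several ideas are borrowed. The use of best approximation and of two nearly indistinguishable priors goes back to \cite{LNS}. It was applied to entropy in \cite{JVHW,WY}, and Cai and Low \cite{CL} used it to obtain a sharp constant in a Gaussian problem. Duality between linear estimators and such priors appears in \cite{VV,PW}, and complex analysis is applied to the resulting programs in \cite{PSW,PW}. The digamma correction is due to Grassberger \cite{Gr}. The main new step is in Lemmas~\ref{l:up} and~\ref{l:low}. They show that, near $\nu=0$, the mean of a statistic of a Poisson$(\nu)$ count bounded by $B$ has asymptotically the same approximation power as an entire function of $\sqrt\nu$ of exponential type $\sqrt{8\log B}$. This is why the two bounds meet.

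\section{Renewal Entropy Estimators and Their Properties}\label{s:est}

\subsection{Renewal Processes and Their Entropy Rate}

All logarithms are natural, so entropy is measured in nats. Let $\cR$ be the set of all distributions $P=(p_j)$ on $\{1,2,\ldots\}$ with finite mean $\mu$. In the stationary renewal process $\{X_t\}$ with ISI distribution $P$, the first 1 at a positive time occurs at $t_0$, where $\Pr\{t_0=t\}=\mu^{-1}\sum_{j\ge t}p_j$. The subsequent ISIs $Y_1,Y_2,\ldots$ are i.i.d.\ with law $P$ and independent of $t_0$. The entropy rate is
\[
H=\frac1\mu\sum_jp_j\log\frac1{p_j}\in[0,\log2].
\]
We also consider the class of sparse spike trains,
\[
\cS_n=\{P\in\cR:\ \log^5n\le\mu\le n,\ \ E(Y_1^2)\le\mu^2\log n\}.
\]

Let $N$ be the number of complete ISIs in $X_1^n$, and $K_j$ the number of them with length $j$. Our estimators will be compared with the unobservable quantity
\[
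W_n=\sum_{i=1}^N\log\frac1{p_{Y_i}}=\sum_jK_j\log\frac1{p_j}.
\]
Throughout, $n$ is large, and implied constants never depend on $P$.

\begin{lemma}\label{l:W}
\begin{itemize}
\item[(i)] For $P\in\cR$: $0\le nH-E(W_n)=O(\log n)$, $E(W_n^2)\le n^3$, and $\Pr\{W_n>n\}\le(2/e)^n$.
\item[(ii)] For $P\in\cS_n$: $E|W_n-nH|=O(\sqrt n/\log n)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\sc Part} (i). By stationarity, $E(K_j)=(n-j)_+p_j/\mu$. Thus
\[
nH-E(W_n)=\frac1\mu\sum_j\min(j,n)\,p_j\log\frac1{p_j}.
\]
Since $\min(j,n)\log j\le j\log n$, the terms with $p_j\ge j^{-3}$ contribute at most $3\log n$. Since $p\log(1/p)\le4p^{3/4}$, the others contribute at most $4\sum_jj^{-5/4}$. Next, $p\log^2p\le1$ gives $E(W_n^2)\le n\sum_{j<n}E(K_j)\log^2p_j\le n^3$. Finally, each of the $2^n$ strings has probability at most $e^{-W_n}$, which gives the last claim.

{\sc Part} (ii). The number $\tau$ of 1s in $X_1^n$ is the least $m\ge0$ with $t_0+Y_1+\cdots+Y_m>n$. It is a bounded stopping time with mean $n/\mu$. Let $W'=\sum_{i\le\tau}\log(1/p_{Y_i})$. Then $W'\ge W_n$, and $E(W')=nH$ by Wald's identity, so $E|W'-W_n|=O(\log n)$. With $Z_i=\log(1/p_{Y_i})-HY_i$, which has mean zero,
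\begin{equation}\label{e:wald}
W'-nH=\sum_{i\le\tau}Z_i+H\Big(\sum_{i\le\tau}Y_i-n\Big).
\end{equation}
We have $\Pr\{\log(1/p_{Y_1})>t\}\le\Pr\{Y_1>e^{t/2}\}+e^{-t/2}\le(\mu+1)e^{-t/2}$. Hence $E(\log^2p_{Y_1})=O(\log^2n)$, $\mu H=O(\log n)$, and $E(Z_1^2)=O(\log^3n)$. By Wald's second identity, the first sum in (\ref{e:wald}) has second moment $(n/\mu)E(Z_1^2)=O(n/\log^2n)$. The expression in parentheses is a difference of two variables distributed like $t_0$, and $E(t_0)\le E(Y_1^2)/\mu\le\mu\log n$. So the last term has mean absolute value $O(\log^2n)$.
\end{proof}

\subsection{Corrected Plug-in Estimators}

For a function $g$ on $\{0,1,\ldots\}$ let $\bar g(z)=e^{-z}\sum_kg(k)z^k/k!$, so that $\bar g(\nu)=E\,g(K)$ when $K$ is Poisson$(\nu)$. For such $K$ define
\[
\varphi(\nu)=E\Big[K\log\frac K\nu\Big]=\nu\,E\Big[\log\frac{K+1}\nu\Big],\qquad\varphi(0)=0.
\]
This function is continuous. From $K\geq0$ and Jensen's inequality,
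\begin{equation}\label{e:phi}
\max\{0,\nu\log(1/\nu)\}\le\varphi(\nu)\le\nu\log(1+1/\nu)\le1.
\end{equation}
Let $J=\lceil\sqrt n\log^2n\rceil$. Given correction functions $g_1,\ldots,g_J$, put
\[
V_n=\sum_jK_j\log\frac N{K_j}+\sum_{j\le J}g_j(K_j),
\]
where the first sum is over $K_j>0$. The number $N$ depends on the ISIs and need not be concentrated, so the next result keeps it random.

\begin{proposition}\label{p:exp}
Suppose $\|g_j\|_\infty\le n^{1/4}/\log^3n$ for all $j$. For every $P\in\cR$, with probability $1-O(n^{-3})$,
\begin{align}
\sum_{j\le J}jNp_j&\le n\,(1+1/\log n),\label{e:budget}\\
W_n-V_n&=\sum_{j\le J}\big[\varphi(Np_j)-\bar g_j(Np_j)\big]+O(\sqrt n/\log n).\label{e:exp}
\end{align}
\end{proposition}

\begin{proof}
Let $\mu_J=E\min(Y_1,J)$, and let $m_0$ be the least integer with $m_0\mu_J>n(1+1/\log n)$. If $N\ge m_0$, then $\sum_{i\le m_0}\min(Y_i,J)\le n$. By the Chernoff bound, this has probability at most $\exp\{-n/(2J(1+\log n)^2)\}$. Otherwise $N\mu_J\le n(1+1/\log n)$, which gives (\ref{e:budget}) and also $N\sum_{j>J}p_j\le2n/J$.

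Let $d(k,\nu)=k\log(k/\nu)-k+\nu\ge0$. Since $\sum_jK_j=N$,
\[
W_n-V_n=\sum_{j\le J}\big[d(K_j,Np_j)-g_j(K_j)\big]+\sum_{j>J}d(K_j,Np_j).
\]
The last sum is at most $\sum_{j>J}[K_j\log(1/p_j)+Np_j]$. There are at most $n/J$ complete ISIs longer than $J$, and the expected number of complete ISIs with $p_{Y_i}<n^{-5}$ is at most $n^{-3}$. So this sum is $O(\sqrt n/\log n)$ with probability $1-O(n^{-3})$.

If $N=0$, then (\ref{e:exp}) holds with no error. Fix $1\le m\le n$ and let $K_j'$ be independent Poisson$(mp_j)$ variables. The variable $d_j=d(K_j',mp_j)$ has mean $\varphi(mp_j)$, and $\Pr\{d_j>t\}\le2e^{-t}$ by the Chernoff bound. Truncate $d_1,\ldots,d_J$ at $6\log n$. This changes one of them with probability $O(n^{-5})$, and changes each mean by $O(n^{-6})$. Hoeffding's inequality then shows that
\[
\Big|\sum_{j\le J}\big[d_j-g_j(K_j')-\varphi(mp_j)+\bar g_j(mp_j)\big]\Big|\le\frac{\sqrt n}{\log n}
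\]
fails with probability at most $O(n^{-5})+2e^{-c\log^2n}$, for an absolute $c>0$. The event $\sum_jK_j'=m$ has probability at least $1/(e\sqrt m)$, and given this event the $K_j'$ have the law of the counts of $Y_1,\ldots,Y_m$. By a union bound, the inequality holds for those counts simultaneously for all $m\le n$, with probability $1-O(n^{-3})$. Now take $m=N$.
\end{proof}

By Lemma~\ref{l:W}(i) and the Cauchy--Schwarz inequality, an event of probability $O(n^{-3})$ contributes only $O(1)$ to $E|n\hat H_n-W_n|$ when $|\hat H_n|\le\log n$. We use this whenever we take expectations in (\ref{e:exp}).

\subsection{Bias of the Renewal Entropy Estimator}

The estimator of \cite{GKB} is
\[
\Hren=\frac{N+1}n\sum_j\frac{K_j}N\log\frac N{K_j},
\]
taken to be zero if $N=0$. Define
\[
A_0(b)=\sup_{\nu\ge0}\,[\varphi(\nu)-b\nu],\qquad I_0=\int_0^\infty A_0(b)\,db,\qquad\kappa_0=2\sqrt{I_0}.
\]
By (\ref{e:phi}), $e^{-b-1}\le A_0(b)\le e^{-b}$, so $2/\sqrt e\le\kappa_0\le2$.

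\begin{theorem}\label{t:ren}{\sc [Bias of the Renewal Entropy Estimator]}
As $n\to\infty$,
\[
\sup_{P\in\cR}\big|E(\Hren)-H\big|=\frac{\kappa_0+o(1)}{\sqrt n}.
\]
The same holds for $\sup_{P\in\cS_n}E|\Hren-H|$.
\end{theorem}

\begin{proof}
Take all $g_j=0$, so that $n\Hren=V_n+O(\log n)$. Let $\beta=\sqrt{I_0/n}$. Since $A_0$ is nonincreasing, (\ref{e:budget}) gives
\[
0\le\sum_{j\le J}\varphi(Np_j)\le\sum_{j\le J}\big[A_0(\beta j)+\beta jNp_j\big]\le\frac{I_0}\beta+(1+o(1))\beta n=(\kappa_0+o(1))\sqrt n.
\]
Both upper bounds follow from (\ref{e:exp}) and Lemma~\ref{l:W}.

For the lower bounds, fix a small $\eta>0$. Choose $h>0$ and $L$ so that the points $b_l=(l+1)h$ satisfy $h\sum_{l=1}^LA_0(b_l)\ge I_0-\eta$. Let $m_l>0$ attain the supremum defining $A_0(b_l)$, and put
\[
M=\sum_l(l+\tfrac12)m_l,\qquad q=\lceil\sqrt{n/M}\,\rceil,\qquad S=q\sum_lm_l.
\]
Let $p_j=m_l/S$ for $lq<j\le(l+1)q$, $1\le l\le L$. Then $P\in\cS_n$ and $S\mu=(1+o(1))n$. Since $t_0$ and the ISIs are $O(\sqrt n)$, Chebyshev's inequality gives $N/S\to1$ in probability. Therefore, in probability,
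\[
\frac1q\sum_{j\le J}\varphi(Np_j)\to\sum_l\big[A_0(b_l)+b_lm_l\big]\ge\frac{I_0-\eta}h+hM\ge2\sqrt{(I_0-\eta)M}.
\]
As $\varphi\ge0$, (\ref{e:exp}) and Lemma~\ref{l:W}(i) yield $H-E(\Hren)\ge(2\sqrt{I_0-\eta}-o(1))/\sqrt n$. Let $\eta\to0$.
\end{proof}

\section{The Smallest Possible Bias}\label{s:main}

\subsection{The Optimal Constant}

Let $\cE$ be the set of entire functions $F$, real on the real axis, such that for some constant $C=C(F)$,
\[
|F(w^2)|\le C(1+|w|)^4e^{|{\rm Im}\,w|},\qquad w\in\mathbb C.
\]
In particular, $F(w^2)$ has exponential type at most one. For $b\ge0$ let
\[
a_F(b)=\sup_{u\ge0}\big[\,|u\log u-F(u)|-bu\,\big],\qquad A(b)=\inf_{F\in\cE}a_F(b).
\]
Both functions are nonnegative and nonincreasing. Define
\[
I=\int_0^\infty A(b)\,db,\qquad\kappa=\sqrt{2I}.
\]

\begin{theorem}\label{t:main}{\sc [Minimax Bias for Renewal Processes]}
\begin{itemize}
\item[(i)] $0<\kappa\le2\sqrt2$.
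\item[(ii)] There are estimators $\check H_n:\{0,1\}^n\to[0,1]$ such that
\[
\sup_{P\in\cR}\big|E(\check H_n)-H\big|\le\frac{\kappa+o(1)}{\sqrt{n\log n}}.
\]
The same bound holds for $\sup_{P\in\cR}E|\check H_n-W_n/n|$ and for $\sup_{P\in\cS_n}E|\check H_n-H|$.
\item[(iii)] Any estimators $\hat H_n:\{0,1\}^n\to[0,1]$ satisfy
\[
\sup_{P\in\cS_n}\big|E(\hat H_n)-H\big|\ge\frac{\kappa-o(1)}{\sqrt{n\log n}}.
\]
For arbitrary real-valued estimators, the same bound holds for $\sup_{P\in\cS_n}E|\hat H_n-H|$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of part (i)]
The entire function $\Phi(z)=2(1-\cos\sqrt z)/z$ has $\Phi(0)=1$, and $0\le\Phi(z)\le\min(1,4/z)$ for $z>0$. Let
\[
F_0(u)=u\log u+u\int_u^\infty\frac{\Phi(z)}z\,dz=u\Big[c_0+\int_0^u\frac{1-\Phi(z)}z\,dz\Big],
\]
where $c_0$ is a constant. The last integrand, at $z=w^2$, is $O(e^{|{\rm Im}\,w|})$, so $F_0\in\cE$. The first expression shows that $|u\log u-F_0(u)|$ is at most $u\log(4e/u)$ for $u\le4$, and at most 4 for $u\ge4$. Hence
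\begin{equation}\label{e:F0}
A(b)\le a_{F_0}(b)\le4e^{-b},
\end{equation}
and $I\le4$.

For positivity, suppose $F\in\cE$ and $a=a_F(1)\le1$. The function $F(w^2)e^{iw}/(w+i)^4$ is bounded in the upper half-plane, and on the real axis it is bounded by an absolute constant. By the Phragm\'en--Lindel\"of principle, that constant bounds it in the whole half-plane. So $|F|\le C_1$ on the unit disc, with $C_1$ absolute. Since $|F(0)|\le a$, the Schwarz lemma gives $u\log(1/u)\le2a+(2C_1+1)u$ for $0<u<1$. Taking $u=e^{-2C_1-2}$ gives $a\ge u/2$. Thus $I\ge A(1)>0$.
\end{proof}

\subsection{An Optimal Estimator}

The remaining proofs use the digamma function $\psi$, with the convention $k\psi(k)=0$ for $k=0$. Write $\gamma$ for Euler's constant, and let
\[
\Lambda(z)=z\Big[\int_0^1\frac{1-e^{-tz}}t\,dt-\gamma\Big],\qquad\chi(\nu)=\nu\int_\nu^\infty\frac{e^{-x}}x\,dx,\qquad\chi(0)=0.
\]
Recall that $\psi(k+1)=\int_0^1t^{-1}[1-(1-t)^k]\,dt-\gamma$. Together with the standard identity for the exponential integral, this gives, for $K$ Poisson$(\nu)$,
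\begin{equation}\label{e:Lam}
E[K\psi(K)]=\Lambda(\nu)=\nu\log\nu+\chi(\nu),\qquad0\le\chi(\nu)\le e^{-\nu}.
\end{equation}
So $\varphi=\chi+\bar g_0$, where $g_0(k)=k\log k-k\psi(k)\in[0,1]$. From now on $w=x+iy$. Since $-{\rm Re}\,w^2\le y^2$,
\begin{equation}\label{e:Lamb}
|\Lambda(w^2)|\le(1+|w|)^4e^{y^2}.
\end{equation}

\begin{proof}[Proof of part (ii)]
Fix $\eta>0$. There is a finite set $\mathcal F\subset\cE$ such that $a(b)=\min_{F\in\mathcal F}a_F(b)$ has integral at most $I+\eta$. Indeed, by monotonicity it suffices to take near-minimizers at the points of a fine grid on a long interval, and to add $F_0$, which controls the tail by (\ref{e:F0}). Let
\[
\sigma^2=2\log n-200\log\log n,\qquad\beta=\sigma^{-1}\sqrt{(I+\eta)/n}.
\]
For each $j\le J$, choose $F\in\mathcal F$ attaining $a(\beta j)$, and let $g_j$ be the function that Lemma~\ref{l:up} below associates with $F$. Then $\|g_j\|_\infty=O(n^{1/4}\log^{-14}n)$, and
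\[
|\varphi(\nu)-\bar g_j(\nu)|\le\sigma^{-2}a(\beta j)+\beta j\nu+\sigma^{-8},\qquad\nu\ge0.
\]
By Proposition~\ref{p:exp}, with probability $1-O(n^{-3})$,
\[
|W_n-V_n|\le\frac{I+\eta}{\sigma^2\beta}+(1+o(1))\beta n+O\Big(\frac{\sqrt n}{\log n}\Big)=(1+o(1))\sqrt{\frac{2(I+\eta)n}{\log n}}.
\]
Let $\check H_n$ be the point of $[0,1]$ nearest to $V_n/n$. Except with probability $(2/e)^n$ we have $W_n/n\in[0,1]$, and then $|n\check H_n-W_n|\le|V_n-W_n|$. Taking expectations, and letting $\eta\to0$ sufficiently slowly with $n$, proves the bound on $E|\check H_n-W_n/n|$. The other two bounds follow from Lemma~\ref{l:W}.
\end{proof}

\begin{lemma}\label{l:up}
For each $F\in\cE$ there is a constant $C_F$ with the following property. For every $\sigma\ge2$ there is a real function $g$ with $\|g\|_\infty\le C_F\sigma^{22}e^{\sigma^2/8}$ and
\[
|\varphi(\nu)-\bar g(\nu)|\le\sigma^{-2}|u\log u-F(u)|+\sigma^{-8}\qquad\text{for all }\nu\ge0,\text{ where }u=\sigma^2\nu.
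\]
\end{lemma}

\begin{proof}
Let $\epsilon=\sigma^{-8}$, and consider the entire function
\[
U(z)=\Lambda(z)+z\log\sigma^2-\sigma^{-2}F(\sigma^2z).
\]
By (\ref{e:Lam}), $U(\nu)=\chi(\nu)+\sigma^{-2}[u\log u-F(u)]$. Define $c(k)$ by $e^{(1-\epsilon)z}U(z)=\sum_kc(k)z^k/k!$, and let $g=g_0+c$. Then $\bar c(\nu)=e^{-\epsilon\nu}U(\nu)$, so
\[
\varphi(\nu)-\bar g(\nu)=(1-e^{-\epsilon\nu})\chi(\nu)-e^{-\epsilon\nu}\sigma^{-2}[u\log u-F(u)].
\]
The first term lies between 0 and $\epsilon\nu e^{-\nu}\le\epsilon$, which gives the error bound.

It remains to bound $c$. We have $c(0)=-F(0)/\sigma^2$. For $k\ge1$ and $z=w^2$ on the circle $|z|=k$, we have ${\rm Re}\,z=k-2y^2$, and (\ref{e:Lamb}) gives $|U(z)|\le C\sigma^2k^2(e^{y^2}+e^{\sigma|y|})$. Cauchy's estimate and $k!\le e\sqrt k\,(k/e)^k$ now give
\[
|c(k)|\le C'\sigma^2k^{5/2}e^{-\epsilon k}\sup_ye^{\sigma|y|-2(1-\epsilon)y^2}\le C''\sigma^2\epsilon^{-5/2}\exp\Big\{\frac{\sigma^2}{8(1-\epsilon)}\Big\}.
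\]
This is $O(\sigma^{22}e^{\sigma^2/8})$.
\end{proof}

\subsection{The Lower Bound}

For a finite signed measure $\rho$ on $[0,\infty)$, write $\rho[k]=\int e^{-\nu}\nu^k/k!\,d\rho(\nu)$. The proof uses the following pair of priors, whose construction is given afterwards.

\begin{lemma}\label{l:low}
Let $b>0$ and $0<a<A(b)$. For all large $\sigma$ there are probability measures $\pi_+,\pi_-$ on $[0,4\sigma^6]$ such that $\pi_-$ has mean $m\ge\sigma^{-4}$ and, with $\delta=16\sigma^{16}e^{-\sigma^2/8}$,
\begin{gather}
|\pi_+[k]-\pi_-[k]|\le\delta\,\pi_-[k]\qquad\text{for all }k\ge0,\label{e:ratio}\\
\int\nu\log(1/\nu)\,d(\pi_+-\pi_-)\ge2(a\sigma^{-2}+bm).\label{e:gap}
\end{gather}
\end{lemma}

\begin{proof}[Proof of part (iii)]
Projecting an estimator onto $[0,1]$ does not increase its absolute error, and the mean absolute error is at least the absolute bias. So it suffices to prove the first assertion. Let $\Delta=\sup_{P\in\cS_n}|E(\hat H_n)-H|$. Below, $\tilde O$ hides powers of $\log n$.

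\smallskip
{\em Step 1: Two random ISI distributions.} Fix $0<\eta<\min(1,I)$ and let $\sigma^2=2(1+\eta)\log n$, so that $\delta=\tilde O(n^{-(1+\eta)/4})$. Choose $h>0$, $L$, and numbers $0<a_l<A(b_l)$, where $b_l=(l+1)h$, such that $h\sum_{l=1}^La_l\ge I-\eta$. Let $\pi^l_\pm$ and $m_l$ be given by Lemma~\ref{l:low} for $(a_l,b_l)$, and put
\[
M=\sum_l(l+\tfrac12)m_l,\qquad q=\big\lceil\sqrt{(1+\eta)n/M}\,\big\rceil.
\]
Then $q$ is within a power of $\log n$ of $\sqrt n$. Under prior $\pm$, draw independent weights $\nu_j\sim\pi^l_\pm$ for $lq<j\le(l+1)q$, $1\le l\le L$. Let
\[
S=\sum_j\nu_j,\qquad T=\sum_jj\nu_j,\qquad D=\sum_j\nu_j\log(1/\nu_j).
\]
The ISI distribution $P_\nu=(\nu_j/S)$ has entropy rate $H=(S\log S+D)/T$.

Let $S_*=E_-(S)$ and $T_*=E_-(T)=(1+\eta+o(1))n$. By (\ref{e:ratio}), the mean of $\pi_+^l$ is within $\delta m_l$ of $m_l$. So Hoeffding's inequality shows that under prior $\pm$, with probability $1-O(n^{-2})$,
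\[
S=S_*+\tilde O(n^{1/4}),\qquad T=T_*+\tilde O(n^{3/4}),\qquad D=E_\pm(D)+\tilde O(n^{1/4}).
\]
Call such weights typical. For them $S>0$, and $P_\nu\in\cS_n$ because it is supported on $(q,(L+1)q]$. Moreover,
\begin{equation}\label{e:Hpm}
H=H_\pm+\tilde O(n^{-3/4}),\qquad H_\pm=\frac{S_*\log S_*+E_\pm(D)}{T_*}=\tilde O(n^{-1/2}).
\end{equation}
By (\ref{e:gap}),
\[
E_+(D)-E_-(D)\ge2q\Big(\frac{I-\eta}{h\sigma^2}+hM\Big)\ge\frac{4q\sqrt{(I-\eta)M}}\sigma\ge\frac{4\sqrt{(I-\eta)(1+\eta)n}}\sigma.
\]
Consequently,
\begin{equation}\label{e:sep}
\frac{H_+-H_-}2\ge\frac{\sqrt{2(I-\eta)}-o(1)}{(1+\eta)\sqrt{n\log n}}.
\end{equation}

\smallskip
{\em Step 2: Simulating the data from Poisson counts.} Given typical weights, let $K'=(K_j')$ be independent Poisson$(\nu_j)$ counts. List $K_j'$ copies of each $j$ in uniformly random order. This list is distributed as an i.i.d.\ sequence from $P_\nu$, stopped after an independent Poisson$(S)$ number of terms.

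Read the list in order, accepting an entry $j$ with probability $j/((L+1)q)$. At the first accepted entry $j$, choose $t_0$ uniformly from $\{1,\ldots,j\}$. Use the subsequent entries as ISIs until time $n$ is reached. If the sequence were not stopped, the accepted entry would have law $jp_j/\mu$, and we would obtain exactly the stationary process $X_1^n$.

Let $r=\lceil\log^2n\rceil$. The list can run out only if the first $r$ entries are rejected, or if $\sum_jjK_j'<n+r(L+1)q$. The first event has probability at most $(L/(L+1))^r$. The second has probability $O(n^{-2})$, by the Chernoff bound
\[
\Pr\Big\{\sum_jjK_j'\le T-t\Big\}\le\exp\Big\{-\frac{t^2}{2(L+1)qT}\Big\}.
\]
Apply $\hat H_n$ to the simulated string, with output zero if the list runs out, and let $\Theta(K')\in[0,1]$ be the expected output given $K'$. The function $\Theta$ does not depend on the weights. For typical weights its mean is within $\Delta+O(n^{-2})$ of $H$. By (\ref{e:Hpm}),
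\begin{equation}\label{e:Theta}
|E_\pm(\Theta)-H_\pm|\le\Delta+\tilde O(n^{-3/4}).
\end{equation}

\smallskip
{\em Step 3: Comparing the two mixtures.} Under prior $\pm$, the law $Q_\pm$ of $K'$ is a product of the laws $\pi^l_\pm[\,\cdot\,]$. By (\ref{e:ratio}), $\log(dQ_+/dQ_-)$ is a sum of $Lq$ independent terms, each bounded in absolute value by $2\delta$. The $Q_+$-mean of each term is a relative entropy, hence at most the chi-squared divergence, which is at most $\delta^2$. Since $Lq\delta^2=\tilde O(n^{-\eta/2})$, Hoeffding's inequality shows that the sum exceeds $n^{-\eta/5}$ with $Q_+$-probability $O(n^{-2})$. As $0\le\Theta\le1$,
\[
E_+(\Theta)\le\exp(n^{-\eta/5})\,E_-(\Theta)+O(n^{-2}).
\]
With (\ref{e:Hpm}) and (\ref{e:Theta}), this gives $(2+o(1))\Delta\ge H_+-H_--\tilde O(n^{-1/2-\eta/5})$. Now use (\ref{e:sep}) and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:low}]
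Fix $a'\in(a,A(b))$. Write $B=e^{\sigma^2/8}$, $R=\sigma^6$ and $\omega(\nu)=a'\sigma^{-2}+b\nu$.

\smallskip
{\em Step 1: For large $\sigma$, no real $g$ with $\|g\|_\infty\le B$ satisfies $|\chi-\bar g|\le\omega$ on $[0,R]$.} Suppose such a $g$ exists along a sequence $\sigma\to\infty$, and define the entire functions
\[
F_\sigma(u)=\sigma^2\big[\Lambda(u/\sigma^2)-\bar g(u/\sigma^2)\big]+u\log\sigma^2.
\]
By (\ref{e:Lam}),
\begin{equation}\label{e:real}
|F_\sigma(u)-u\log u|\le a'+bu,\qquad0\le u\le\sigma^8.
\end{equation}
From $|\bar g(z)|\le Be^{|z|-{\rm Re}\,z}$ and (\ref{e:Lamb}), for all complex $w$,
\begin{equation}\label{e:cplx}
|F_\sigma(w^2)|\le3\sigma^2(1+|w|)^4\exp\{\sigma^2/8+2y^2/\sigma^2\}.
\end{equation}
So the function
\[
G(w)=F_\sigma(w^2)\,e^{-w^2/\sigma^6}(w+i)^{-4}
\]
is bounded and holomorphic on the strip $0\le y\le y_0=\sigma^2/4$. On the real axis $|G|\le C_0$, with $C_0\ge1$ independent of $\sigma$: use (\ref{e:real}) for $|w|\le\sigma^4$, and (\ref{e:cplx}) for $|w|>\sigma^4$. On the line $y=y_0$, the exponent in (\ref{e:cplx}) equals $y_0$, so $|G|\le C\sigma^2e^{y_0}$. Hadamard's three-lines theorem gives
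\[
|G(w)|\le C_0\,(C\sigma^2)^{y/y_0}\,e^y,\qquad0\le y\le y_0.
\]
Here $(C\sigma^2)^{1/y_0}\to1$. Every complex $u$ equals $w^2$ for some $w$ with $y\ge0$, so the $F_\sigma$ are locally uniformly bounded. By Montel's theorem, a subsequence converges to an entire $F$, real on the real axis, with $|F(w^2)|\le C_0|w+i|^4e^y$ for $y\ge0$. Since $F(w^2)$ is even, $F\in\cE$. But (\ref{e:real}) gives $a_F(b)\le a'<A(b)$, a contradiction.

\smallskip
{\em Step 2: Duality.} In $C[0,R]$, the convex set $\{\bar g:\|g\|_\infty\le B\}$ is disjoint from the open convex set $\{f:|f-\chi|<\omega\}$. By the Hahn--Banach theorem, there is a nonzero signed measure $\rho$ on $[0,R]$ with
\begin{equation}\label{e:HB}
\int\chi\,d\rho\ge\int\omega\,d|\rho|+B\sum_k|\rho[k]|.
\end{equation}
Scale $\rho$ so that the heavier of its positive and negative parts has mass one. Since $0\le\chi\le1$, we get $\sum_k|\rho[k]|\le1/B$. In particular, the two masses differ by at most $1/B$. Add an atom at zero to the lighter part, to obtain probability measures $\rho_+,\rho_-$ with $|\rho_+[k]-\rho_-[k]|\le2/B$ for all $k$. Finally, let
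\[
\pi_\pm=(1-\sigma^{-10})\rho_\pm+\sigma^{-10}\,{\rm Uniform}[0,4R].
\]
The uniform component contributes $2\sigma^{-4}$ to the means $m_\pm$ of $\pi_\pm$. So $m=m_-\ge\sigma^{-4}$, and (\ref{e:HB}) gives
\begin{equation}\label{e:chigap}
\int\chi\,d(\pi_+-\pi_-)\ge(2a'-o(1))\sigma^{-2}+b(m_++m_-).
\end{equation}

\smallskip
{\em Step 3: The two estimates.} For $k<3R$,
\[
\pi_-[k]\ge\frac{\sigma^{-10}}{4R}\Pr\{{\rm Poisson}(4R)>k\}\ge\frac{\sigma^{-16}}8,
\]
which gives (\ref{e:ratio}). For $k\ge3R$, the function $f_k(\nu)=e^{-\nu}\nu^k/k!$ increases on $[0,3R]$. Thus $\rho_\pm[k]\le f_k(R)$ and $\pi_-[k]\ge\sigma^{-10}f_k(2R)/4$. Since $f_k(R)/f_k(2R)=e^R2^{-k}\le e^{-R}$, (\ref{e:ratio}) holds again.

By (\ref{e:ratio}), (\ref{e:Lam}) and $|k\psi(k)|\le k^2$, both $m_+-m_-$ and $\int\Lambda\,d(\pi_+-\pi_-)$ are $O(\delta R^2)=o(\sigma^{-2})$. Since $\nu\log(1/\nu)=\chi(\nu)-\Lambda(\nu)$ and $a'>a$, (\ref{e:gap}) follows from (\ref{e:chigap}).
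\end{proof}

\section{Summary and Concluding Remarks}

\noindent{\em Theory.} Over all stationary binary renewal processes, the renewal entropy estimator has worst-case bias asymptotic to $\kappa_0/\sqrt n$ (Theorem~\ref{t:ren}). The best estimator with values in $[0,1]$ has worst-case bias asymptotic to $\kappa/\sqrt{n\log n}$ (Theorem~\ref{t:main}). In both cases the extremal examples are sparse spike trains whose ISIs have length $\sqrt n$, up to logarithmic factors. On the sparse class $\cS_n$ the optimal bias and the optimal mean absolute error agree to first order. This gives a precise form to the observation in \cite{GKB} that bias dominates the error.

\medskip
\noindent{\em Methodology.} The optimal estimator uses only the ISI histogram. It adds to the plug-in formula a correction for each ISI length, which depends on that length and on its count.

\medskip
\noindent{\em Limitations.} The results are asymptotic, and the parameters of $\check H_n$ were chosen for the proof, not for practical sample sizes. The lower bound on the bias uses the range $[0,1]$, and we do not claim it without that restriction. We know no closed form for $\kappa$ or $\kappa_0$.

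\end{document}
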